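\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathsf{E}}
\begin{document}

\title{Capacity Regions of Half-Duplex Relay Cascades with Many Sources and Ternary or Sufficiently Strong Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascade of half-duplex relays is studied in which every node may send its own message to a common sink, and in which listen and transmit slots may depend on the data. For any number of relays and vanishing error probability, the capacity region is determined in three cases: discrete memoryless links of capacity at least two bits, complex Gaussian links with average signal-to-noise ratio at least $e$ (about 4.34~dB), and noise-free ternary links. In the first two cases the region is the cut-set bound formed by the cuts through single links, and this description becomes false if either threshold is lowered. In the ternary case an auxiliary variable is needed at the last relay only, and it can be dropped if that relay has no message. For noise-free links with at least two transmit symbols, this solves the open problem of a second source at an arbitrary position. The codes are built backwards from the sink, by relabeling the messages of a finished code so that the preceding node can predict enough of its slot allocation.
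\end{abstract}

\section{Introduction}
This paper deals with line networks whose relays cannot listen while they transmit and have data of their own to deliver. Each node hears only its predecessor, and all messages go to the node at the end of the line. We ask for the exact set of achievable rates.

Decode-and-forward achieves the capacity of the degraded relay channel \cite{cov79}. Kramer \cite{kra04} observed that a half-duplex relay gains from putting information into the choice of its transmit slots. Lutz, Hausl, and K\"otter \cite{lhk08} used this to find the capacity of noise-free ternary cascades with one source. They also posed the problem with a second source at one of the relays, gave an outer bound, and attained part of it for a single relay. The journal version \cite{lhk12} admits $q$ transmit symbols and several sources, and reaches the cut-set bound when the relay rates stay below certain thresholds. The closest work is by Lutz, Kramer, and Hausl \cite{lkh10}. They found the noise-free two-source region when the second source is the first or the last relay, and left all other positions open. For noisy links and one source, an explicit form of the two-hop capacity is given in \cite{zla}, and a closed-form approximation for Gaussian lines in \cite{ezz}.

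The difficulty with several sources is the following. A node should know in which slots its successor listens. But the successor arranges its slots around those of the next node, and so on down the line. Its allocation therefore depends on messages that the first node never learns. A node may instead ignore the allocation and code against erasures, as node~$0$ does in \cite{lkh10}. It then transmits in vain in many slots, which wastes power and, for a relay, listening time.

We show that this conflict costs nothing if the links are not too weak. The key observation is that the messages of \emph{any} code for the later part of the cascade can be sorted into groups with similar slot allocations. The group index can then serve as the message of the preceding node. A link that carries more than one bit per use can in this way determine the whole allocation. A link that carries less determines only a part of it, but that part turns out to suffice. This yields the capacity region, with any number of sources, for discrete links of capacity at least two bits (Theorem~\ref{th:dmc}) and for complex Gaussian links with signal-to-noise ratio at least $e$ (Theorem~\ref{th:gauss}). Both thresholds are best possible for the formula obtained. The ternary links of \cite{lhk08} miss the threshold. With a second device, which keeps the number of distinct allocations small, we determine their capacity region as well (Theorem~\ref{th:ter}). All results concern vanishing average error probability, not zero error.

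\textit{Notation:} Logarithms are to base $2$, $h$ is the binary entropy function, and $\E$ denotes expectation. The sequence $(X_{i,1},\dots,X_{i,t})$ is written $X_i^t$, and $W_{[0:i]}:=(W_0,\dots,W_i)$.

\section{Network Model}
The nodes are $0,\dots,m+1$, where $m\ge1$. Nodes $1,\dots,m$ are relays and node $m+1$ is the sink. Link $i$, $0\le i\le m$, is a memoryless channel from node $i$ to node $i+1$ with input $X_i$ and output $V_i$. Different links have independent noise. Each input alphabet contains a symbol $\N$ that stands for silence. Put $Z_i=0$ if $X_i=\N$ and $Z_i=1$ otherwise, and put $Z_{m+1}=0$. The sequence $Z_i^n$ is the \emph{slot allocation} of node $i$. Node $i+1$ observes
\begin{equation}
Y_{i+1}=\begin{cases}V_i,&\text{if }Z_{i+1}=0\\ *,&\text{if }Z_{i+1}=1,\end{cases}
\end{equation}
where $*$ is an extra symbol. This is equivalent to the convention of \cite{lhk08} that a transmitting relay hears itself.

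A link is \emph{discrete} if its alphabets are finite. It is \emph{noise-free with $q$ transmit symbols} if $V_i=X_i\in\{0,\dots,q-1,\N\}$, and \emph{ternary} if moreover $q=2$. It is \emph{Gaussian} if $X_i\in\mathbb C$, $\N=0$, and $V_i$ is the sum of $X_i$ and $\mathcal{CN}(0,1)$ noise. In that case $\sum_{t=1}^n|X_{i,t}|^2\le nP_i$ is required, where $P_i>0$. For discrete links, all power constraints below are to be ignored.

Each node $i\le m$ has a message $W_i$, uniform on a set $\mathcal W_i$, and the messages are independent. In a code of length $n$, the symbol $X_{i,t}$ is a function of $W_i$ and, for $i\geq1$, of $Y_i^{t-1}$. The sink estimates all messages from $Y_{m+1}^n$. A vector $\mathbf R=(R_0,\dots,R_m)\ge0$ is achievable if there are codes with $\log|\mathcal W_i|\ge nR_i-o(n)$ whose average error probability tends to zero. The set $\mathcal C$ of achievable vectors is closed. We call
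\[
S_i:=R_0+\dots+R_i
\]
the \emph{load} of link $i$.

Let $\gamma_i(a,P)$ be the supremum of $I(X_i;V_i)$ subject to $\Pr(X_i\ne\N)\le a$ and $\E|X_i|^2\le P$. Define $G_i(p,1):=0$ and, for $p'<1$,
\begin{equation}\label{eq:G}
G_i(p,p'):=(1-p')\,\gamma_i\Big(\frac{p}{1-p'},\frac{P_i}{1-p'}\Big).
\end{equation}
Let $\mathcal R$ be the closure of the set of all $\mathbf R\geq0$ for which there are $p_0,\dots,p_m\in[0,1]$ with
\begin{equation}\label{eq:cut}
S_i\le G_i(p_i,p_{i+1}),\qquad 0\le i\le m,
\end{equation}
where $p_{m+1}=0$. Here $p_i$ is the fraction of slots in which node $i$ transmits. The region $\mathcal R$ is the cut-set bound for the $m+1$ cuts that separate $\{0,\dots,i\}$ from the remaining nodes. The inclusion $\mathcal C\subseteq\mathcal R$ always holds (Lemma~\ref{lem:conv}).

\section{Coding Theorems}
\begin{theorem}\label{th:dmc}
Let all links be discrete. Let $c_i>0$ be the capacity of link $i$, and let $\alpha_i$ be the value of $\Pr(X_i\neq\N)$ for some input that achieves it. If
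\begin{equation}\label{eq:cond}
\frac{\alpha_i}{c_i}+\frac1{c_{i-1}}\le1,\qquad 1\le i\le m-1,
\end{equation}
then $\mathcal C=\mathcal R$. In particular, $\mathcal C=\mathcal R$ if all $c_i\ge2$. On the other hand, for every $c\in(0,2)$ there is a cascade with all $c_i\ge c$ and $\mathcal C\ne\mathcal R$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach12} for the codes and the Appendix for the converse statements.
\end{IEEEproof}

\begin{remark}
A fixed schedule gives a single source the rate $\min_i c_{i-1}c_i/(c_{i-1}+c_i)$, see \cite{ezz}. Condition (\ref{eq:cond}) holds whenever this rate is at least one bit per use. For $m=1$ the condition is empty.
\end{remark}

\begin{example}[Noise-Free Links]\label{ex:free}
For $q$ transmit symbols put $g(a):=h(a)+a\log q$. Then
\begin{equation}\label{eq:Gfree}
G_i(p,p')=(1-p')\,g\Big(\min\Big\{\frac p{1-p'},\frac q{q+1}\Big\}\Big).
\end{equation}
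This function is continuous, nondecreasing in $p$, and nonincreasing in $p'$. Hence no closure is needed in the definition of $\mathcal R$, and (\ref{eq:cut}) can be tested by choosing $p_m,p_{m-1},\dots,p_0$ in turn as small as possible. Since $c_i=\log(q+1)$, Theorem~\ref{th:dmc} shows that (\ref{eq:cut}) and (\ref{eq:Gfree}) give the capacity region for every $q\ge3$.
\end{example}

\begin{theorem}\label{th:gauss}
Let all links be Gaussian. If $P_i\ge e$ for $0\le i\le m-1$, then $\mathcal C=\mathcal R$. If $m=1$ and $P_0<e$, then $\mathcal C\neq\mathcal R$ for all sufficiently large $P_1$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach12} and the Appendix.
\end{IEEEproof}

For ternary links the left side of (\ref{eq:cond}) is about $1.05$, and $\mathcal R$ can indeed be too large. The necessary correction involves only the last relay.

\begin{theorem}\label{th:ter}
Let all links be ternary, so that $g(a)=h(a)+a$. Then $\mathbf R$ is achievable if and only if there are $p_0,\dots,p_m$ satisfying (\ref{eq:cut}) and a random pair $(a,b)\in[0,1]^2$, with at most four values, $\E a\le p_{m-1}$, and $\E b=p_m$, such that
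\begin{align}
S_{m-1}&\le\E[(1-b)\,g(a)],\label{eq:t1}\\
R_m&\le\E\,g(b),\label{eq:t2}\\
S_m&\le g(p_m).\label{eq:t3}
\end{align}
Moreover, every $\mathbf R\in\mathcal R\setminus\mathcal C$ satisfies $R_m>1/3$ and $0.918<S_{m-1}<0.967$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach3} and the Appendix.
\end{IEEEproof}

\begin{example}[Ternary Cascade with Two Sources]
Let nodes $0$ and $r$ be the only sources, as in \cite{lhk08}. For every $1\le r<m$, the capacity region is the union over $p_0,\dots,p_m$ of the sets
\begin{align*}
R_0&\le\min\{G_i(p_i,p_{i+1}):0\le i<r\},\\
R_0+R_r&\le\min\{G_i(p_i,p_{i+1}):r\le i\le m\}.
\end{align*}
The case $r=1$ is \cite[Th.~1]{lkh10}. The case $r=m$ is treated in \cite[Th.~2]{lkh10}, which is the origin of the auxiliary variable in Theorem~\ref{th:ter}.
\end{example}

\begin{example}[The Correction Is Needed]
Let $m\ge2$, $R_0=0.6\log3$, and $R_m=g(0.4)-R_0\approx0.42$, and let all other rates be zero. Then (\ref{eq:cut}) holds with all $p_i=0.4$. Suppose the conditions of Theorem~\ref{th:ter} could be met. Inequality (\ref{eq:cut}) for $i=m-2$ gives $\E a\le0.4$, and (\ref{eq:t3}) gives $\E b\ge0.4$. Now (\ref{eq:t1}) forces $\E b=0.4$, and $a=2/3$ whenever $b<1$. Thus $\Pr(b<1)\le0.6=\E[1-b]$, so $b\in\{0,1\}$. This gives $\E g(b)=0.4<R_m$, contrary to (\ref{eq:t2}).
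\end{example}

\begin{remark}
Apart from the ternary case, we do not determine $\mathcal C$ below the thresholds of Theorems~\ref{th:dmc} and~\ref{th:gauss}. In particular, noise-free cascades with $q=1$ and $m\ge2$ are not covered, nor is the binary model of \cite{lhk08}.
\end{remark}

\section{Coding Strategies}
\subsection{Adding One Hop to a Code}
Fix $\mathbf R$. By \emph{tail $i$} we mean the cascade of the nodes $i,\dots,m+1$, in which node $i$ has no incoming link. A triple $(S,p,\sigma)$ is \emph{attainable at node $i$} if tail $i$ has codes of lengths $n=1,2,\dots$ with vanishing error probability such that
\begin{itemize}
\item node $i$ has rate at least $S-o(1)$, and each relay $j>i$ has rate at least $R_j-o(1)$;
\item every codeword of node $i$ has at most $np+o(n)$ transmit slots;
\item the codewords of node $i$ have at most $2^{n\sigma+o(n)}$ distinct slot allocations.
\end{itemize}
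The last requirement is void for $\sigma=1$. Attainability is preserved when $S$ is decreased or $p$ is increased and, by a diagonal argument, under limits. The coding theorem for channels with input costs shows that $(G_m(p,0),p,1)$ is attainable at node $m$. The vector $\mathbf R$ is achievable if some $(S_0,p,\sigma)$ is attainable at node $0$.

A \emph{coordination} for link $i$ consists of a finite random variable $U$ with positive pmf $p_U$, numbers $b_u\in[0,1]$, and conditional laws of $X_i$ given $U=u$ with $\E|X_i|^2\le P_i$. The variable $U$ describes what both ends of the link know about a slot, and $b_u$ is the probability that node $i+1$ transmits in it. Let $Z$ be binary with $\Pr(Z=1|U=u)=b_u$, and put
\begin{gather*}
p:=\Pr(X_i\neq\N),\quad p':=\Pr(Z=1),\quad \kappa:=I(U;Z),\\
J:=\sum\nolimits_u p_U(u)(1-b_u)\,I(X_i;V_i|U=u).
\end{gather*}

\begin{lemma}\label{lem:hop}
Consider a coordination for link $i<m$, and let $(S',p',\sigma')$ be attainable at node $i+1$. If $0\le S\le J$ and
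\begin{equation}\label{eq:hop}
R_{i+1}+\max\big\{S,\min\{\kappa,\sigma'\}\big\}\le S',
\end{equation}
then $(S,p,1)$ is attainable at node $i$.
\end{lemma}
\begin{IEEEproof}
If $S=0$, node $i$ stays silent. Otherwise fix $\epsilon\in(0,S)$ and an integer $B$, and put
\[
M=\lceil2^{n(S-\epsilon)}\rceil,\qquad K=\lceil2^{n(R_{i+1}-\epsilon)}\rceil .
\]
Take the code of length $n$ for tail $i+1$, and let $\epsilon_n$ be its error probability. Let $\mathcal M$ be the set of those messages of node $i+1$ whose conditional error probability is at most $2\epsilon_n$. By Markov's inequality, $|\mathcal M|\ge2^{nS'-o(n)}$. All terms $o(n)$ below are uniform in the messages.

\textit{Relabeling:} Choose joint types $\hat p_n$ that converge to the law of $(U,Z)$. To each slot allocation of node $i+1$ assign a sequence $z^n$ whose type is the second marginal of $\hat p_n$ and which equals $1$ in all but $o(n)$ of the transmit slots. This is possible because there are at most $np'+o(n)$ such slots. Say that $u^n$ \emph{fits} a message if $(u^n,z^n)$ has type $\hat p_n$, where $z^n$ is assigned to the allocation of that message. In this case, for every $u$, the codeword of the message is silent in at least
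\[
n_u=np_U(u)(1-b_u)-o(n)
\]
of the slots $t$ with $u_t=u$.

Each message is fitted by a fraction $2^{-n\kappa-o(n)}$ of the sequences $u^n$ of the relevant type \cite[Ch.~2]{ck}. By averaging, for every nonempty $\mathcal M'\subseteq\mathcal M$ some $u^n$ fits at least $2^{-n\kappa-o(n)}|\mathcal M'|$ messages of $\mathcal M'$. The same is true with $\sigma'$ in place of $\kappa$, because that many messages share one allocation. By (\ref{eq:hop}), as long as $|\mathcal M'|\ge|\mathcal M|/2$, some $u^n$ fits at least $2^{nR_{i+1}-o(n)}$ messages of $\mathcal M'$, hence at least $K$ for large $n$.

Starting with $\mathcal M'=\mathcal M$, remove such a group of $K$ messages and repeat. Again by (\ref{eq:hop}), $2MK\le|\mathcal M|/2$ for large $n$. We thus obtain $2M$ disjoint groups. Keep $M$ of them (the surplus is used in Lemma~\ref{lem:few}). Let $\omega(w,k)$ be the $k$th message of group $w$, and let $u^n(w)$ be the sequence that fits this group.

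\textit{Codebook Construction:} For every pair $(\tilde w,w)\in\{1,\dots,M\}^2$ draw a word $x^n(\tilde w,w)$. All symbols are drawn independently, the $t$th one from the law of $X_i$ given $U=u_t(\tilde w)$. A word is \emph{rejected} if it has more than $n(p+\epsilon)$ transmit slots or more energy than $nP_i(1+1/B)$. The probability of rejection tends to zero.

\textit{Encoding:} There are $B+1$ blocks of length $n$. Node $i$ has the message $(w_1,\dots,w_B)$, and node $i+1$ has the message $(k_1,\dots,k_B)\in\{1,\dots,K\}^B$. Put $w_0=1$. In block $j\le B$, node $i$ sends $x^n(w_{j-1},w_j)$, or stays silent if this word is rejected. It is silent in block $B+1$, so its power constraint is met. All other nodes are silent in block $1$. In block $j+1$ they run the code for tail $i+1$. There node $i+1$ uses the message $\omega(\hat w_j,k_j)$, where $\hat w_j$ is its estimate of $w_j$, and the later relays use fresh messages.

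\textit{Decoding:} Suppose that node $i+1$ knows $w_{j-1}$. Whatever its own message is, it listens during block $j$ in at least $n_u$ slots with $u_t(w_{j-1})=u$. It decodes $w_j$ from the first $n_u$ of these, for each $u$. The mutual informations of the slots used add up to $nJ-o(n)$, which exceeds $\log M$ by at least $n\epsilon-o(n)$. By the usual random coding bound \cite{sha57} and the law of large numbers, the error probability averaged over the codebook tends to zero, uniformly in the messages. If $\hat w_j=w_j$, the sink recovers $\omega(w_j,k_j)$ and the messages of the later relays in block $j+1$, except with probability $2\epsilon_n$. Since $\omega$ is injective, it learns $w_j$ and $k_j$.

By a union bound over the first block in which an error occurs, some codebooks have vanishing error probability as $n\to\infty$. Other lengths are reached by appending silent slots. Letting $\epsilon\to0$ and $B\to\infty$ slowly proves the lemma.
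\end{IEEEproof}

\subsection{Achievability in Theorems \ref{th:dmc} and \ref{th:gauss}}\label{sec:ach12}
In a \emph{full coordination} we take $U=Z$ and $p'=p_{i+1}$. Node $i$ is silent if $Z=1$. If $Z=0$, it uses an input that is admissible in the definition of $G_i(p_i,p_{i+1})$. This is how adjacent nodes cooperate in \cite{lhk08,zla}. We have $p\le p_i$ and $\kappa\le1$, and $J$ comes arbitrarily close to $G_i(p_i,p_{i+1})$. For loads of at most one bit we use the following coordinations instead.

\begin{lemma}\label{lem:light}
Let $0<S\le1$ and $0<\ell\le1$. In each of the following cases, link $i$ has a coordination with $p'=1-\ell$ and $\kappa\le S\le J$.
\begin{enumerate}
\item[(a)] The link is discrete and $S\le\ell c_i$. One can then take $p\le\alpha_i/c_i$.
\item[(b)] The link is Gaussian, $P_i\ge e$, and $S\le\ell\log(1+P_i/\ell)$. One can then take $p\le1/2$.
\end{enumerate}
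\end{lemma}
\begin{IEEEproof}
(a) If $c_i\le1$, let $U$ be constant and use the capacity-achieving input. Otherwise let $U$ be binary with $\Pr(U=1)=\mu:=1/c_i$. Node $i$ uses the capacity-achieving input if $U=1$ and is silent if $U=0$, so $p=\alpha_i/c_i$. Choose the listening probabilities $\rho_u=1-b_u$ as
\[
\rho_1=\max\{S,\ell\},\qquad \rho_0=\frac{\ell-\mu\rho_1}{1-\mu}.
\]
From $\mu\rho_1\le\ell\le\rho_1$ we get $0\le\rho_0\le\ell$. Further, $p'=1-\ell$ and $J=\mu\rho_1c_i\ge S$. If $\ell\ge S$, then $\rho_0=\rho_1$ and $\kappa=0$. If $\ell<S$, then $\rho_0\le\rho_1=S$. So $Z$ can be generated from an observation of $U$ that is erased with probability $1-S$, by setting $Z=1$ upon an erasure. Hence $\kappa\le S\,H(U)\le S$.

(b) Put $\psi(\mu)=\log(1+P_i/\mu)$. The function $\mu\psi(\mu)$ increases from $0$ and exceeds $1$ at $\mu=1/2$. Let $\mu_1<1/2$ satisfy $\mu_1\psi(\mu_1)=1$. If $S\le\ell\psi(\mu_1)$, use the construction in (a) with the input $\mathcal{CN}(0,P_i/\mu_1)$ and with $\psi(\mu_1)=1/\mu_1$ in place of $c_i$.

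Otherwise $\ell\psi(\mu_1)<S\le\ell\psi(\ell)$, so $S=\ell\psi(\mu)$ for some $\mu\in[\ell,\mu_1)$. Take $\Pr(U=1)=\mu$, $\rho_1=\ell/\mu$, and $\rho_0=0$. Use the input $\mathcal{CN}(0,P_i/\mu)$ if $U=1$ and silence if $U=0$. Then $p=\mu$ and $J=S$. The ratio $p(z|u)/p(z)$ is at most $1/\mu$ for $z=0$ and at most $1/(1-\ell)$ for $z=1$. Therefore
\[
\kappa\le\ell\log\frac1\mu+(1-\ell)\log\frac1{1-\ell}\le\ell\log\frac e\mu\le\ell\psi(\mu)=S,
\]
where the last inequality uses $P_i\ge e$.
\end{IEEEproof}

\begin{IEEEproof}[Achievability]
Since $\mathcal C$ is closed, we may assume that $\mathbf R$ satisfies (\ref{eq:cut}). Call node $i$ \emph{light} if $i<m$ and $S_i\le1$. We show for $i=m,\dots,0$ that some $(S_i,\tilde p_i,1)$ is attainable at node $i$. Here $\tilde p_i=p_i$ if node $i$ is not light. If it is light, then $\tilde p_i\le\alpha_i/c_i$ in the discrete case and $\tilde p_i\le1/2$ in the Gaussian case.

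The claim holds for $i=m$. For the step from $i+1$ to $i$ we apply Lemma~\ref{lem:hop} with $S'=S_{i+1}=R_{i+1}+S_i$. Condition (\ref{eq:hop}) then holds for all $S\le S_i$ as soon as $\kappa\le S_i$.

If $S_i>1$, node $i+1$ is not light. Full coordinations have $\kappa\le1<S_i$, and the claim follows by letting $S$ tend to $S_i$. If $S_i=0$, node $i$ stays silent.

Finally let $0<S_i\le1$ and $\ell=1-\tilde p_{i+1}$. It suffices to check the hypothesis of Lemma~\ref{lem:light} for $S=S_i$. If node $i+1$ is not light, it follows from (\ref{eq:cut}). If node $i+1$ is light, then in the discrete case (\ref{eq:cond}) gives
\[
\ell c_i\ge(1-\alpha_{i+1}/c_{i+1})\,c_i\ge1\ge S_i .
\]
In the Gaussian case $\ell\ge1/2$, so that $\ell\log(1+P_i/\ell)\ge\frac12\log(1+2e)>1\ge S_i$.
\end{IEEEproof}

\subsection{Coding Strategy for the Ternary Cascade}\label{sec:ach3}
For ternary links, Lemma~\ref{lem:light} gives a transmit fraction of at most $p^*:=2/(3\log3)<0.43$. This leaves enough listening time for loads up to
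\[
\theta:=(1-p^*)\log3=h(1/3)=0.9182\ldots
\]
Loads between $\theta$ and $1$ remain. We serve them by full coordination, after making the parameter $\sigma'$ in (\ref{eq:hop}) at most $\theta$.

Consider coordinations in which $X_i$, given $U=u$, equals $\N$ with probability $1-a_u$ and is a fair bit otherwise. With $a=a_U$ and $b=b_U$ we have $p=\E a$ and $J=\tau+\delta$, where
\[
\tau:=\E[(1-b)h(a)],\qquad \delta:=\E[(1-b)a]
\]
are the rates carried by the timing and by the bits.

\begin{lemma}\label{lem:few}
Suppose that Lemma~\ref{lem:hop} is applied to such a coordination, that $U$ has at most four values, and that $S=J$ and $\tau>0$. Then $(S,p,\sigma)$ is attainable at node $i$ with
\begin{equation}\label{eq:sigma}
\sigma=\tau+(1-\tau/2)\,I,\qquad I:=h(p)-\E h(a).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We modify the proof of Lemma~\ref{lem:hop}. Allocations will be chosen from short lists, as in coding with a known state \cite{gp}. The selection rule is the exponential race used in \cite{leg}. Note that $\tau>0$ implies $\delta>0$ and $0<p<1$. Take $\epsilon<\min\{\tau,\delta\}$ and $M=M'M''$, where
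\[
M'=\lceil2^{n(\tau-\epsilon/2)}\rceil,\qquad M''=\lceil2^{n(\delta-\epsilon/2)}\rceil .
\]
As before, we obtain $2M$ groups, each with a fitting sequence $u^n$.

\textit{Relabeling:} Let $d_u$ be the relative entropy of the Bernoulli$(a_u)$ law with respect to the Bernoulli$(p)$ law. For each group, $\sum_td_{u_t}=nI+o(n)$. Put $\nu=\lfloor n(\tau-\epsilon)/2\rfloor$. By averaging, some cyclic interval $F$ of $\nu$ slots carries at least a fraction $\nu/n$ of this sum. Call $F$, together with the restriction of $u^n$ to $F$, the \emph{signature} of the group. There are at most $n4^\nu\le M'$ signatures for large $n$.

Divide the groups of each signature into batches of $M''$. Fewer than $M'M''=M$ groups are left over, so there are at least $M'$ batches. Keep $M'$ of them, and write the group index as $w=(w',w'')$, where $w'$ names the batch. The signature of group $w$ now depends only on $w'$.

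\textit{Codebook Construction:} Let $\pi_{\tilde w}$ be the law of $n$ independent bits with means $a_{u_t(\tilde w)}$. Let $\pi^\circ_{\tilde w'}$ be the same law with the means outside the interval $F$ of group $\tilde w$ replaced by $p$. It depends only on $\tilde w'$. Under $\pi_{\tilde w}$, the variable $\log(\pi_{\tilde w}/\pi^\circ_{\tilde w'})$ is a sum of independent bounded terms, and its mean is at most $(1-\nu/n)nI+o(n)$. Since $I\le1$, a sample $z^n$ of $\pi_{\tilde w}$ satisfies
\begin{equation}\label{eq:ratio}
\pi_{\tilde w}(z^n)\le\Lambda\,\pi^\circ_{\tilde w'}(z^n),\qquad \Lambda:=2^{n[(1-\tau/2)I+\epsilon]},
\end{equation}
with probability tending to one, uniformly in $\tilde w$.

For all $\tilde w'$, $w'$, and $z^n\in\{0,1\}^n$ draw independent exponential variables $\zeta_{\tilde w',w'}(z^n)$ of mean one. The allocation of $x^n(\tilde w,w)$ is the sequence $z^n$ that minimizes
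\[
\zeta_{\tilde w',w'}(z^n)/\pi_{\tilde w}(z^n).
\]
Its transmit slots are filled with fair bits, independently for every $(\tilde w,w)$. The quotients are independent exponential variables with rates $\pi_{\tilde w}(z^n)$. Hence the minimizer has law $\pi_{\tilde w}$, and the minimum is exponential of mean one. The minimum exceeds $n$ with probability $e^{-n}$. So by (\ref{eq:ratio}), with probability tending to one, the allocation belongs to the list
\[
\mathcal L_{\tilde w',w'}=\{z^n:\zeta_{\tilde w',w'}(z^n)\le n\Lambda\,\pi^\circ_{\tilde w'}(z^n)\}.
\]
The expected size of this list is at most $n\Lambda$. We now also reject a word if its allocation is not in the list or if the list has more than $n^2\Lambda$ elements. The probability of rejection still tends to zero.

\textit{Decoding:} For fixed $\tilde w$, the $M'$ allocations are independent with law $\pi_{\tilde w}$. On the slots used by the decoder they have entropy $n\tau-o(n)$, so $w'$ is decoded with vanishing error probability. With probability tending to one, node $i$ transmits in at least $n(\delta-\epsilon/4)$ of these slots. A wrong $w''$ then agrees with the received bits with probability at most $2^{-n(\delta-\epsilon/4)}$, so $w''$ is decoded as well.

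The allocation of node $i$ over all blocks is determined by $w'_1,\dots,w'_B$ and by one of at most $n^2\Lambda+1$ choices per block. There are thus at most $(M'(n^2\Lambda+1))^B$ allocations. This gives (\ref{eq:sigma}) as $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem \ref{th:ter}]
Let $i_0$ be the least index $i<m$ with $S_i>\theta$, and put $i_0=m$ if there is none. At node $m$, the triple $(g(p_m),p_m,1)$ is attainable. We show for $i=m-1,\dots,i_0$ that $(S_i,p_i,1)$ is attainable at node $i$, and even $(S_i,p_i,\theta)$ if $i>i_0$.

For $i=m-1$ use the coordination with $U=(a,b)$. It has $\kappa=h(p_m)-\E h(b)=g(p_m)-\E g(b)$. By (\ref{eq:t1})--(\ref{eq:t3}), Lemma~\ref{lem:hop} applies with $S=S_{m-1}$ and $S'=g(p_m)$. For $i_0\le i<m-1$ use the full coordination that attains (\ref{eq:Gfree}). Lemma~\ref{lem:hop} applies with $S=S_i$ and $S'=S_{i+1}$, because $\sigma'=\theta<S_i$.

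Now let $i>i_0$. In either case, multiply all $a_u$ by a common factor in $(0,1]$ so that $J=S_i$. This keeps $\kappa$ and does not increase $p$. From $\theta<S_{i-1}\le(1-p_i)\log3$ we get $p\le p_i<p^*<0.43$. Therefore
\[
\tau\ge S_i-p>0.48,\qquad I\le h(p)-\tau<0.986-\tau .
\]
Further, $\theta<S_{i+1}\le G_{i+1}(p_{i+1},0)$ while $g(0.19)<0.9$. Hence $p_{i+1}>0.19$ and $\tau\le1-p_{i+1}<0.81$. Lemma~\ref{lem:few} gives
\[
\sigma\le0.986-\tfrac{\tau}{2}\,(0.986-\tau).
\]
The right side is convex in $\tau$. It is below $0.865$ at $\tau=0.48$ and below $0.915$ at $\tau=0.81$. Thus $\sigma<\theta$, as required.

For $i<i_0$ we have $S_i\le\theta$. If $S_i=0$, node $i$ stays silent. Otherwise we combine Lemma~\ref{lem:light}(a) with Lemma~\ref{lem:hop} to attain $(S_i,p^*,1)$. The hypothesis $S_i\le\ell\log3$ follows from (\ref{eq:cut}) for $i=i_0-1$, where $\ell=1-p_{i_0}$. For smaller $i$ it holds because $\ell=1-p^*$. Hence $\mathbf R$ is achievable.

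It remains to prove the last sentence of the theorem. Let $\mathbf R\notin\mathcal C$ satisfy (\ref{eq:cut}). By Example~\ref{ex:free} we may assume $p_m\le2/3$, so (\ref{eq:t3}) holds. The pair $(a,b)$ was not used above when $i_0=m$, so $S_{m-1}>\theta$. If $R_m\le p_m$, the full coordination would satisfy (\ref{eq:t1}) and (\ref{eq:t2}). Hence $R_m>p_m$, and
\[
h(1/3)=\theta<S_{m-1}=S_m-R_m<h(p_m).
\]
This gives $R_m>p_m>1/3$. Finally, $S_{m-1}\le\min\{h(p_m),(1-p_m)\log3\}<0.967$, as one sees by distinguishing $p_m\le0.39$ from $p_m>0.39$.
\end{IEEEproof}

\section{Appendix}
The next lemma adapts the converse of \cite[Sec.~V-B]{lkh10} to noisy links and several sources.

\begin{lemma}\label{lem:conv}
Let $\mathbf R\in\mathcal C$ and $\epsilon>0$. There are inputs $X_i$ that meet the power constraints, with link outputs $V_i$, and a random variable $U$ with $U\to X_{m-1}\to V_{m-1}$, such that
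\begin{align}
S_i-\epsilon&\le G_i(p_i,p_{i+1}),\qquad 0\le i\le m,\label{eq:c0}\\
S_{m-1}-\epsilon&\le\E[(1-b)\,\iota(U)],\label{eq:c1}\\
R_m-\epsilon&\le\E h(b)+I(X_m;V_m|Z_m),\label{eq:c2}\\
S_m-\epsilon&\le h(p_m)+I(X_m;V_m|Z_m).\label{eq:c3}
\end{align}
Here $p_i=\Pr(Z_i=1)$, $b=\Pr(Z_m=1|U)$, and $\iota(u)=I(X_{m-1};V_{m-1}|U=u)$. In particular, $\mathcal C\subseteq\mathcal R$.
\end{lemma}
\begin{IEEEproof}
Take a code of large length $n$. Let $Q$ be an independent uniform slot index, write $X_i=X_{i,Q}$ and so on, and put $U=(Q,Y_m^{Q-1})$. Let $W_{m+1}$ be constant. The sink depends on $W_{[0:i]}$ only through $(W_{i+1},Y_{i+1}^n)$. So Fano's inequality and the chain rule give
\begin{align*}
nS_i-o(n)&\le I(W_{[0:i]};Y_{i+1}^n|W_{i+1})\\
&\le nI(X_i;Y_{i+1}|W_{i+1},Y_{i+1}^{Q-1},Q).
\end{align*}
The conditioning variables determine $Z_{i+1}$, and $Y_{i+1}$ depends on them only through $(X_i,Z_{i+1})$. The last expression therefore cannot decrease if we condition only on $Z_{i+1}$ or, for $i=m-1$, only on $(Z_m,U)$. The first choice gives
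\[
S_i-o(1)\le(1-p_{i+1})\,I(X_i;V_i|Z_{i+1}=0).
\]
This implies (\ref{eq:c0}) and, for $i=m$, (\ref{eq:c3}).

For the second choice, note that $W_m$ is independent of $(X_{m-1}^n,V_{m-1}^n)$. The event $Y_m^{t-1}=y^{t-1}$ is the intersection of two conditions. The first involves only $W_m$: when fed with $y^{t-1}$, the encoder of relay $m$ transmits exactly in the slots marked $*$. The second involves only $V_{m-1}^{t-1}$, which must agree with $y^{t-1}$ in the other slots. For Gaussian links the joint density factors in the same way. Hence the independence persists given $U$. Since $Z_m$ is a function of $(W_m,U)$, we obtain $I(X_{m-1};Y_m|Z_m,U)=\E[(1-b)\iota(U)]$, which proves (\ref{eq:c1}).

Finally,
\begin{align*}
nR_m-o(n)&\le I(W_m;Z_m^n,V_m^n|V_{m-1}^n)\\
&\le H(Z_m^n|V_{m-1}^n)+I(X_m^n;V_m^n|Z_m^n)\\
&\le nH(Z_m|U)+nI(X_m;V_m|Z_m).
\end{align*}
The last step holds because $(Z_m^{t-1},V_{m-1}^{t-1})$ determines $Y_m^{t-1}$ and link $m$ is memoryless and used without feedback. This is (\ref{eq:c2}).
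\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:dmc}, last statement]
Let $m=2$. Links $0$ and $1$ are quaternary symmetric channels of capacity $c$, with an additional input $\N$ that produces a uniformly distributed output. An input that differs from $\N$ with probability $a$ has mutual information at most $ac$, with equality if the four symbols are equally likely. Link $2$ is noise-free with $q=3$, so $g(a)=h(a)+a\log3$. The vector
\[
\mathbf R=\big(c/2,\;0,\;g(1/2)-c/2\big)
\]
satisfies (\ref{eq:cut}) with $p_0=p_1=p_2=1/2$.

Suppose it is achievable. Apply Lemma~\ref{lem:conv}, put $a=\Pr(Z_1=1|U)$, and pass to a weak limit of the laws of $(a,b)$ as $\epsilon\to0$. Then (\ref{eq:c0}) for $i=0$ gives $\E a\le1/2$, (\ref{eq:c3}) gives $\E[1-b]\le1/2$, and (\ref{eq:c1}) gives $\E[(1-b)a]\ge1/2$. Hence $\E b=1/2$, and $ab=(1-a)(1-b)=0$ almost surely. So $b\in\{0,1\}$, and (\ref{eq:c2}) gives $R_2\le\frac12\log3=g(1/2)-1$. This contradicts $c<2$.
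\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:gauss}, last statement]
As $\ell\to0$, the quotient $[h(\ell)-\ell\log(1+P_0/\ell)]/\ell$ tends to $\log(e/P_0)>0$. We can therefore fix $\ell\in(0,1)$ such that
\[
R_0:=\ell\log(1+P_0/\ell),\qquad \Delta:=\tfrac12(h(\ell)-R_0)>0 .
\]
Put $f(p)=p\log(1+P_1/p)$ and $R_1=f(1-\ell)+\Delta$. Let $X_1$ be zero with probability $\ell$ and $\mathcal{CN}(0,P_1/(1-\ell))$ otherwise. Then $I(X_1;V_1)=I(Z_1;V_1)+f(1-\ell)$, and $I(Z_1;V_1)\to h(\ell)$ as $P_1\to\infty$. For large $P_1$, the pair $(R_0,R_1)$ thus satisfies (\ref{eq:cut}) with $p_0=\ell$ and $p_1=1-\ell$.

Let $\lambda$ be the slope of $\log(1+\xi)$ at $\xi=P_0/\ell$. For $y\in[0,1]$ define the continuous functions
\begin{align*}
\phi(y)&=\max_{\xi\ge0}\,[\,y\log(1+\xi)-\lambda\xi\,],\\
\chi(y)&=y\phi(1)-\phi(y).
\end{align*}
Then $\phi(1)>0$ and $R_0=\lambda P_0+\ell\phi(1)$. The bracket vanishes at $\xi=0$ and is at most $y\phi(1)-(1-y)\lambda\xi$. Hence $\chi>0$ on $(0,1)$, and $\chi(0)=\chi(1)=0$. By compactness there is a constant $A$, independent of $P_1$, with
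\begin{equation}\label{eq:A}
h(y)\le\Delta/2+A\chi(y),\qquad 0\le y\le1 .
\end{equation}

Suppose $(R_0,R_1)$ is achievable. In Lemma~\ref{lem:conv} put $y=1-b$ and $\xi=\E[\,|X_0|^2\,|\,U]$. Then $\E\xi\le P_0$ and $\iota(U)\le\log(1+\xi)$, so (\ref{eq:c1}) yields $R_0-\epsilon\le\lambda P_0+\E\phi(y)$. Also $I(X_1;V_1|Z_1)\le f(1-\E y)$. Passing to a weak limit of the laws of $y$ as $\epsilon\to0$, we obtain from this and (\ref{eq:c2}) that
\begin{align}
\E\chi(y)&\le(\E y-\ell)\,\phi(1),\label{eq:g1}\\
f(1-\ell)-f(1-\E y)+\Delta&\le\E h(y).\label{eq:g2}
\end{align}
By (\ref{eq:g1}), $\E y\ge\ell$. The derivative of $f$ on $(0,1]$ is at least $\log(P_1/e)$. For $P_1>e$, (\ref{eq:g2}) therefore gives both $\E h(y)\ge\Delta$ and $\E y-\ell\le1/\log(P_1/e)$. With (\ref{eq:A}) and (\ref{eq:g1}) it follows that
\[
\Delta/2\le A\,\phi(1)/\log(P_1/e),
\]
which is false for large $P_1$.
\end{IEEEproof}

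\begin{IEEEproof}[Proof of Theorem \ref{th:ter}, converse]
In Lemma~\ref{lem:conv} put $a=\Pr(Z_{m-1}=1|U)$. Then $\E a=p_{m-1}$, $\E b=p_m$, $\iota(U)\le g(a)$, and $I(X_m;V_m|Z_m)\le p_m$. So (\ref{eq:c0})--(\ref{eq:c3}) give (\ref{eq:cut}) and (\ref{eq:t1})--(\ref{eq:t3}) up to $\epsilon$. These conditions involve $(a,b)$ only through the mean of the vector
\[
\big(a,\;b,\;(1-b)g(a),\;g(b)\big).
\]
This vector ranges over a connected compact subset of $\mathbb R^4$. By the Fenchel--Eggleston--Carath\'eodory theorem \cite[App.~A]{egk}, each point in the convex hull of such a set is a convex combination of four of its points. Hence four values of $(a,b)$ suffice. The parameters now lie in a compact set on which all bounds are continuous, and we may let $\epsilon\to0$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{cov79} T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~572--584, 1979.
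\bibitem{kra04} G.~Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. 42nd Allerton Conf. Commun., Control, and Computing}, 2004.
\bibitem{lhk08} T.~Lutz, C.~Hausl, and R.~K\"otter, ``Coding strategies for noise-free relay cascades with half-duplex constraint,'' in \emph{Proc. IEEE ISIT}, 2008, pp.~2385--2389, arXiv:0801.1141.
\bibitem{lhk12} T.~Lutz, C.~Hausl, and R.~K\"otter, ``Bits through deterministic relay cascades with half-duplex constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012, arXiv:0906.1599.
\bibitem{lkh10} T.~Lutz, G.~Kramer, and C.~Hausl, ``Capacity for half-duplex line networks with two sources,'' in \emph{Proc. IEEE ISIT}, 2010, pp.~2393--2397, arXiv:1006.0871.
\bibitem{zla} N.~Zlatanov, V.~Jamali, D.~W.~K. Ng, and R.~Schober, ``On the capacity of the two-hop half-duplex relay channel,'' arXiv:1411.5299.
\bibitem{ezz} Y.~H. Ezzeldin, M.~Cardone, C.~Fragouli, and D.~Tuninetti, ``Efficiently finding simple schedules in Gaussian half-duplex relay line networks,'' arXiv:1701.04426.
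\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{sha57} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, pp.~6--25, 1957.
\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.
\bibitem{leg} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.
\bibitem{egk} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
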